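# The Capacitated Arc Routing Problem with Unit Demands: A Short Proof for the Capacity Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belenguer and Benavent determined when the capacity inequality of a minimal edge cutset induces a facet of the polyhedron of the Capacitated Arc Routing Problem, for feasible instances with unit demands and $K\ge2$ vehicles of integer capacity $Q\ge2$. We give a short, self-contained proof of their characterization. Its conditions guarantee room for one spare item, which reserves both a unit of capacity and a crossing of the cutset. Exchanging this item with a required edge alters no route, and this single exchange handles every required edge, whether or not the fleet is fully loaded. Neither the dimension of the polyhedron nor a list of its equations is needed.

**Keywords:** arc routing, capacity inequalities, facets, polyhedral combinatorics

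## 1. Introduction

In refuse collection, street sweeping and winter gritting, the demand lies along the streets of a network. The basic model for such tasks is the Capacitated Arc Routing Problem (CARP) of Golden and Wong [6]. A fleet of $K$ vehicles of capacity $Q$, stationed at a depot, has to service a given set $R$ of edges of a connected graph at minimum cost. Polyhedral and exact methods for it are surveyed by Eglese and Letchford [5] and by Belenguer et al. [3]. For the related node routing polyhedra, see Araque et al. [1] and Cornuéjols and Harche [4].

The study of the CARP polyhedron began with Belenguer and Benavent [2]. They reduced several questions about its facets to an assignment polytope, and obtained explicit facet conditions when all demands equal one (the CARPUD). We take their Theorem 4.9 as the main result. It characterizes the facets among the capacity inequalities of minimal cutsets for the CARPUD. These inequalities are one of the two families used in their automatic cutting plane algorithm, and the reduction theorems do not apply to them.

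The proof in [2] is the only one we know. It treats separately the required edges inside, outside and on the cutset. For the last kind it derives and combines two relations, each mixing service and deadheading coefficients, and it adds a variant for cutsets without required edges. It relies on the equations of the transportation polytope, leaves the construction of the necessary solutions to the reader, and omits the case $|R|=KQ$ as similar.

Here one construction and one exchange replace these cases. The new point is to introduce a spare item that counts both as a unit of load and as a crossing of the cutset. The vehicle holding it can then traverse, and take over, any required edge. This disposes of all the service coefficients before the routing coefficients are considered.

The other ingredients are known. Comparing coefficients on a face is a standard method [7], and traversal variables appear already in [6]. Dummy items are the usual way of balancing a transportation problem, and cyclic dealing is folklore. Doubling an edge, changing a crossing and renaming vehicles are all used in [2], as is an exchange of two edges (in the proof of Theorem 4.5 there).

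Section 2 defines the polyhedron, Section 3 constructs the solutions we need, and Section 4 proves the characterization. Section 5, on which nothing else depends, recalls with proofs the two reduction theorems of [2] for general demands.

We use the following elementary criterion. Let $h\ge h_0$ be a valid linear inequality for $P$, and suppose its face $F$ is neither empty nor equal to $P$. Then $F$ is a facet, that is, $\dim F=\dim P-1$, if and only if *every linear function constant on $F$ is a multiple of $h$ plus a function constant on $P$.*

## 2. A formulation with traversal variables

Let $G=(V,E)$ be a connected graph with depot $1$, let $R\subseteq E$ be the set of required edges, and let $I=\{1,\dots,K\}$. Put $x_{ep}=1$ if vehicle $p$ services edge $e$, and $x_{ep}=0$ otherwise. Only the $x_{ep}$ with $e\in R$ are variables. Let $y_{ep}\in\mathbf Z_{\ge0}$ count the traversals of $e$ by $p$ without service, so that

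$$z_{ep}=x_{ep}+y_{ep}$$

counts all its traversals. We have a *solution* if the following conditions hold:

- Each required edge is serviced by exactly one vehicle, and no vehicle services a total demand greater than $Q$.
- For each $p$, the multigraph with $z_{ep}$ copies of each edge $e$ has even degrees, and the edges serviced by $p$ lie in the component of the depot.

These are the extended $K$-routes of [2]. Their convex hull is $P_{\rm CARP}$, written $P_{\rm CARPUD}$ when every required edge has demand one. The change from $(x,y)$ to $(x,z)$ is linear and invertible, so we may use either system of coordinates.

Renaming the vehicles turns a solution into a solution. So does adding $2$ to any one $z_{ep}$. In particular, *a linear function constant on the polyhedron involves $x$ only.*

For $S\subseteq V-\{1\}$, let $E(S)$ be the set of edges with both ends in $S$, and $\delta(S)$ the set of edges with exactly one. A subscript $R$ restricts either set to required edges. We abbreviate $\sum_{e\in H}z_{ep}$ to $z_p(H)$, and likewise for $x$ and $y$. From now on $C=\delta(S)$ is a *minimal edge cutset*: it is nonempty, and both $S$ and $V-S$ induce connected subgraphs.

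## 3. Assignments with a spare item

In Sections 3 and 4 all demands equal one, $Q$ is an integer, and the instance is feasible, that is, $|R|\le KQ$. Set

$$A=E_R(S)\cup\delta_R(S),\qquad k=\lceil |A|/Q\rceil .$$

In the notation of [2], $|A|=D(S)$ and $k=K(S)$. The conditions of the main theorem are:

(a) $2k>|\delta_R(S)|$.

(b) $1<k<K$.

(c) $|A|$ is not a multiple of $Q$.

Assume them for the rest of this section. Conditions (a) and (c) say that $k$ vehicles have a crossing and a unit of capacity to spare:

$$|\delta_R(S)|+1\le 2k,\qquad |A|+1\le kQ. \tag{1}$$

Choose a *spare item* $o$ as follows. If $|R|<KQ$, it is a dummy item of demand one, which is not an edge and needs no traversal. If $|R|=KQ$, it is any edge of $R-A$; there is one because $|A|<kQ<KQ$. In both cases $|R\cup\{o\}|\le KQ$.

**Lemma 3.1.** *For every $e\in R-\{o\}$, the items of $R\cup\{o\}$ can be assigned to the vehicles, at most $Q$ to each, so that:*

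(i) *$A\cup\{o\}$ goes to vehicles $1,\dots,k$, none of which receives more than two items of $\delta_R(S)\cup\{o\}$;*

(ii) *$e$ and $o$ go to different vehicles.*

**Proof:** List the edges of $\delta_R(S)$, then $o$, then the edges of $E_R(S)$, placing $e$ next to $o$ if $e\in A$. Deal this list cyclically to vehicles $1,\dots,k$. By (1), each receives at most $Q$ items, and at most two from the initial segment $\delta_R(S)\cup\{o\}$. Neighbours in the list go to different vehicles, since $k>1$. If $e\notin A$, give $e$ to vehicle $K$, which is still empty since $k<K$. Put the remaining items in any free places. □

We now supply routes for such an assignment. For each vehicle $p\le k$, choose two edges of $C$, possibly equal, that include the edges of $\delta_R(S)$ assigned to $p$. The vehicle leaves the depot, walks along every edge of $E(V-S)$ and crosses $C$ by the first chosen edge. It then walks along every edge of $E(S)$, crosses back by the second, and returns to the depot. Each vehicle $p>k$ makes a closed walk from the depot along all the edges of $E(V-S)$ and no others. These walks exist because both sides of $C$ are connected.

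Every vehicle traverses the edges assigned to it, so we obtain a solution, which we call a *covering solution for $e$*. By (i), the vehicle holding $o$ services at most one edge of $C$. It therefore has a *free crossing*, which we may choose to be any edge of $C$.

## 4. Facets from the capacity inequalities

At least $k$ vehicles service edges of $A$, and each of them crosses $C$ at least twice. This gives the valid *capacity inequality*

$$h:=\sum_{p\in I}z_p(C)\ge 2k. \tag{2}$$

In the variables of [2] it reads $\sum_{p\in I}y_p(\delta(S))\ge 2K(S)-|\delta_R(S)|$, which is inequality (14) there. In a solution with $h=2k$, exactly $k$ vehicles service $A$, each of them crosses $C$ twice, and no other vehicle crosses.

**Theorem 4.1** (Belenguer and Benavent [2, Theorem 4.9]). *Let $K\ge2$, $Q\ge2$ and $|R|\le KQ$, and let $\delta(S)$, with $S\subseteq V-\{1\}$, be a minimal edge cutset. Then (2) induces a facet of $P_{\rm CARPUD}$ if and only if (a), (b) and (c) hold.*

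**Proof:** Write $P=P_{\rm CARPUD}$ and let $F$ be the face induced by (2). It is invariant under renaming the vehicles. Also $F\ne P$, since we can add two traversals of an edge of $C$ to any solution.

*Necessity.* We have $k\le K$, and $k=0$ violates (a). So if a condition fails, one of the following applies to all of $F$:

$$z_1(C)=\begin{cases}
x_1(\delta_R(S)) & \text{if } 2k\le|\delta_R(S)|,\\
2x_{f1} & \text{if } k=1,\text{ for any fixed } f\in A,\\
2 & \text{if } k=K,\\
2x_1(A)/Q & \text{if } |A|=kQ.
\end{cases}$$

Indeed, in the first case every crossing is a service, and in the second a single vehicle services $A$. In the third every vehicle crosses, and in the fourth every crossing vehicle services $Q$ edges of $A$. Each equation gives a function constant on $F$ whose $z$-part is $z_1(C)$. Since $K\ge2$, this is not a multiple of $h$. Functions constant on $P$ have no $z$-part, so $F$ is not a facet.

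*Sufficiency.* Covering solutions lie in $F$, so $F\neq\emptyset$. Let $ax+bz$ be constant on $F$. If $o$ is a dummy, put $a_{op}=0$ for all $p$.

We first show that $ax$ is constant on $P$. Take a covering solution for $e\in R-\{o\}$, in which $p$ holds $e$ and $q\ne p$ holds $o$. Vehicle $q$ traverses every edge outside $C$. If $e\in C$, we choose $e$ as its free crossing, so in all cases $q$ traverses $e$. Vehicle $p$ traverses $o$ if $o$ is an edge, because then $o\in E(V-S)$. Hence $p$ and $q$ can exchange $e$ and $o$ *without changing any walk*. The two solutions lie in $F$ and have the same $z$, so

$$a_{ep}-a_{op}=a_{eq}-a_{oq}.$$

By renaming, this holds for all $p\neq q$. Thus $\lambda_e=a_{ep}-a_{op}$ is independent of $p$ for every $e\in R$ (trivially so if $e=o$), and on $P$ we have

$$ax=\sum_{e\in R}\lambda_e+\sum_{p\in I}a_{op}\,x_p(R).$$

This is constant: either $|R|<KQ$ and every $a_{op}$ is $0$, or $|R|=KQ$ and every $x_p(R)$ is $Q$.

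It follows that $bz$ is constant on $F$. For $e\notin C$, adding $2$ to $z_{ep}$ keeps a solution in $F$, so $b_{ep}=0$. Varying the free crossing then shows that $b_{eq}$ has one value $\beta_q$ for all $e\in C$, and by renaming this is true of every vehicle $q$. On a covering solution, therefore, $bz=2\sum_{p\in T}\beta_p$, where $T$ is the set of crossing vehicles. Renaming makes $T$ an arbitrary $k$-subset of $I$. As $0<k<K$, all the $\beta_p$ are equal. So $bz$ is a multiple of $h$, and $F$ is a facet. □

## 5. General demands and the assignment polytope

Now let the demands be arbitrary, and assume that the instance is feasible. Let $P_{\rm GAP}$ be the convex hull of the vectors $x$ that assign each required edge to one vehicle within capacity. For completeness we prove the two reduction theorems of [2]. The arguments are condensed forms of the original ones, and we claim no new idea for them.

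**Theorem 5.1** ([2, Theorem 3.1]). *An inequality $ax\ge a_0$ is valid for $P_{\rm GAP}$ if and only if it is valid for $P_{\rm CARP}$. If it is valid and its face in $P_{\rm GAP}$ is nonempty, then the dimension of its face in $P_{\rm CARP}$ is larger by $|E|K$. The two polyhedra have the same implicit equations, their dimensions differ by $|E|K$, and $ax\ge a_0$ induces a facet of one if and only if it induces a facet of the other.*

**Proof:** A feasible assignment $x$, together with any $z$ whose entries are positive and even, is a solution. Taking convex hulls, in the coordinates $(x,z)$,

$$P_{\rm GAP}\times[2,\infty)^{E\times I}\subseteq P_{\rm CARP}\subseteq P_{\rm GAP}\times\mathbf R^{E\times I}.$$

The two outer sets have the same projection on $x$ and the same affine hull. This remains true after intersecting with $ax=a_0$, and all the statements follow. □

**Theorem 5.2** ([2, Theorem 4.4]). *Let $C=\delta(S)$ be a minimal edge cutset and $p\in I$. Suppose that $ax+y_p(C)\ge a_0$ is valid for $P_{\rm CARP}$ and that $ax=a_0$ is not an implicit equation. Let $F$ be the induced face and $F_x$ its projection on $x$. Then $F$ is a facet if and only if $\dim F_x=\dim P_{\rm GAP}$.*

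**Proof:** Put $h'=ax+y_p(C)$. As before, $F\ne P_{\rm CARP}$, and we may assume $F\ne\emptyset$. If $\dim F_x<\dim P_{\rm GAP}$, some linear function of $x$ is constant on $F$ but not on $P_{\rm CARP}$. Comparing $y$-parts shows that it violates the facet criterion.

If the dimensions agree, then $F_x$ and $P_{\rm GAP}$ have the same affine hull. Hence $ax\ne a_0$ for some solution in $F$, and this solution has $y_{fp}\ge1$ for some $f\in C$. Let $a'x+b'y$ be constant on $F$. Adding two traversals shows that $b'$ vanishes outside $C\times\{p\}$. For $g\in C-\{f\}$, replace one traversal of $f$ by $p$ without service by a path between the ends of $f$ that meets $C$ only in $g$. The result is a solution in $F$, so $b'_{gp}=b'_{fp}$. Thus $a'x+b'y-b'_{fp}h'$ depends on $x$ alone. It is constant on $F_x$, and therefore on $P_{\rm GAP}$ and $P_{\rm CARP}$. □
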